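\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage{cite}

\newtheorem{thm}{Theorem}

\newcommand{\arctanh}{\operatorname{arctanh}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bs}{\boldsymbol}

\title{\LARGE \bf
A short proof of the co-design theorem for event-triggered output feedback control of linear systems
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short, self-contained proof of a theorem of Abdelrahim, Postoyan, Daafouz and Ne\v{s}i\'c. For a linear plant, the theorem turns any solution of two linear matrix inequalities (LMIs) into a full-order output feedback law and a triggering condition that globally stabilize the loop, provided the enforced dwell-time is positive and below an explicit bound. We add the quadratic forms of the two LMIs and use the resulting inequality twice. At the rest points of the flow, it shows that only one of the three cases of the dwell-time bound can occur, which leads to a Lyapunov function in closed form. Along solutions, it shows that this function decays exponentially. No Schur complement, nonsmooth calculus or earlier stability theorem is needed.
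\end{abstract}

\section{Introduction}
Event-triggered control saves communication in networked control systems by transmitting only when the network-induced error crosses a state-dependent threshold, see \textit{e.g.} \cite{Tabuada}. When only an output is measured, such a rule may request infinitely many transmissions in finite time \cite{Donkers}. One remedy is to wait for a time $T$ after each transmission before consulting the rule. In \cite{Emulation}, this is shown to preserve stability for a given controller, under Lyapunov-type assumptions, when $T$ is below the \textit{maximum allowable sampling period} (MASP) of \cite{Nesic}. For linear plants, Abdelrahim, Postoyan, Daafouz and Ne\v{s}i\'c \cite[Theorem~1]{Codesign} showed that the controller and the rule can be computed together from two LMIs.

The proof of that theorem is spread over several works. In \cite{Codesign}, the LMIs are transformed into a matrix inequality for the closed loop. Proposition~1 of \cite{Emulation} converts the latter into the hypotheses of a theorem on nonlinear systems. That theorem rests in turn on the analysis of a family of Riccati equations as in \cite{Nesic}, on Clarke's generalized derivative, and on an existence result for hybrid systems from \cite{Teel}. Later works on enforced dwell-times treat co-design over two channels \cite{L2}, dynamic triggering rules \cite{Dolk}, designs based on matrix Riccati equations \cite{Borgers}, and a switching approach \cite{Selivanov}. Each works with its own sufficient conditions, and we are not aware of a direct proof of the theorem in \cite{Codesign}.

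The aim of this paper is to give such a proof, for the same LMIs, the same range of $T$ and all initial conditions. Unlike \cite{Codesign}, we leave the LMIs untouched and write the closed loop in coordinates in which their blocks are the system matrices. The sum of the two quadratic forms is then a dissipation inequality containing a free vector. One choice of this vector shows that two of the three cases in the MASP formula never occur, a fact which is not used in \cite{Codesign,Emulation}. The analysis of Riccati equations is thereby reduced to differentiating a cotangent. A second choice gives the decrease of the Lyapunov function, both before and after the waiting time has elapsed.

Several ingredients are borrowed. The coordinates are those underlying the linearizing change of variables of \cite{Scherer}, which is also the basis of \cite{Codesign}. Weighting the squared error by a function of the clock that solves a scalar Riccati equation is due to \cite{Carnevale,Nesic}. The weight is truncated at zero in \cite{Emulation}, and it is held constant after the dwell-time in \cite{Dolk,Borgers}. Our contribution is the direct route from the LMIs to the conclusion.

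Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:problem} describes the closed loop. Section~\ref{sec:main} states the theorem and compares the two proofs. An example follows in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} concludes. The complete proof is in the Appendix.

\section{Preliminaries}\label{sec:prelim}
We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\I$ for an identity matrix, and $(a,b)$ for the column vector obtained by stacking $a$ and $b$. A block marked $\star$ is determined by symmetry.

We use hybrid systems in the sense of \cite{Teel},
\begin{equation*}
\dot q=F(q)\quad q\in C,\qquad q^{+}=G(q)\quad q\in D.
\end{equation*}
The domain of a solution $\phi$ is a finite or infinite union of sets $[t_j,t_{j+1}]\times\{j\}$, $j=0,1,\dots$, with $0=t_0\le t_1\le\cdots$. The last interval, if there is one, may be open on the right or unbounded. The solution starts in $C\cup D$. On each interval it is locally absolutely continuous, with $\phi\in C$ and $\dot\phi=F(\phi)$ almost everywhere. Whenever $(t,j)$ and $(t,j+1)$ both lie in $\dom\phi$, we have $\phi(t,j)\in D$ and $\phi(t,j+1)=G(\phi(t,j))$. Solutions with no proper extension are called \textit{maximal}, and those with unbounded domain are called \textit{complete}.

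\section{Problem statement}\label{sec:problem}
The setting is that of \cite{Codesign}. The plant and the controller are
\begin{equation*}
\begin{aligned}
\dot x_p&=A_px_p+B_p\hat u, &\qquad y&=C_px_p,\\
\dot x_c&=A_cx_c+B_c\hat y, & u&=C_cx_c,
\end{aligned}
\end{equation*}
with $x_p,x_c\in\R^{n_p}$, $u\in\R^{n_u}$ and $y\in\R^{n_y}$. The signals $\hat y$ and $\hat u$ are set to $y$ and $u$ at each transmission and are constant in between. Let $x:=(x_p,x_c)$, let $e=(e_y,e_u):=(\hat y-y,\hat u-u)\in\R^{n_e}$, and let $\tau\ge0$ be a clock that is reset at each transmission. The closed loop is
\begin{equation}\label{eq:model}
\begin{aligned}
\begin{pmatrix}\dot x\\ \dot e\\ \dot\tau\end{pmatrix}
&=\begin{pmatrix}\mathcal A_1x+\mathcal B_1e\\ \mathcal A_2x+\mathcal B_2e\\ 1\end{pmatrix}
&& (x,e,\tau)\in C,\\
(x^+,e^+,\tau^+)&=(x,0,0) && (x,e,\tau)\in D,
\end{aligned}
\end{equation}
where
\begin{gather*}
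\mathcal A_1=\begin{pmatrix}A_p&B_pC_c\\ B_cC_p&A_c\end{pmatrix},\qquad
\mathcal B_1=\begin{pmatrix}0&B_p\\ B_c&0\end{pmatrix},\\
\mathcal A_2=-\diag(C_p,C_c)\mathcal A_1,\quad
\mathcal B_2=-\diag(C_p,C_c)\mathcal B_1.
\end{gather*}
The last line expresses that $\dot e=-(\dot y,\dot u)$. The co-design problem is to choose $A_c,B_c,C_c$ together with the sets $C,D$ so that $x$ obeys a global asymptotic stability estimate and maximal solutions are complete.

\section{Main results}\label{sec:main}
The triggering condition of \cite{Codesign,Emulation} corresponds to
\begin{equation}\label{eq:sets}
\begin{aligned}
C=\big\{(x,e,\tau):{}&\ \gamma^2|e|^2\le\varepsilon_1|y|^2\text{ or }\tau\in[0,T]\big\},\\
D=\big\{(x,e,\tau):{}&\ (\gamma^2|e|^2=\varepsilon_1|y|^2\text{ and }\tau\ge T)\text{ or}\\
&\ (\gamma^2|e|^2\ge\varepsilon_1|y|^2\text{ and }\tau=T)\big\}.
\end{aligned}
\end{equation}
The dwell-time $T>0$ is taken below the MASP
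\begin{equation}\label{eq:masp}
\mathcal T(\gamma,L):=
\begin{cases}
\frac{1}{Lr}\arctan(r)&\gamma>L\\[2pt]
\frac1L&\gamma=L\\[2pt]
\frac{1}{Lr}\arctanh(r)&\gamma<L,
\end{cases}
\end{equation}
where $L:=|\mathcal B_2|$ and $r:=\sqrt{|(\gamma/L)^2-1|}$. For $L=0$, the formula is read as its limit $\pi/(2\gamma)$.

The decision variables, shown in bold in this section, are symmetric positive definite matrices $\bs X,\bs Y\in\R^{n_p\times n_p}$, matrices $\bs M\in\R^{n_p\times n_p}$, $\bs Z\in\R^{n_p\times n_y}$, $\bs N\in\R^{n_u\times n_p}$, and scalars $\bs\varepsilon,\bs\mu>0$. We group them into the blocks
\begin{gather*}
A:=\begin{pmatrix}\bs YA_p+\bs ZC_p&\bs M\\ A_p&A_p\bs X+B_p\bs N\end{pmatrix},\\
B:=\begin{pmatrix}\bs Z&\bs YB_p\\ 0&B_p\end{pmatrix},\qquad
Q:=\begin{pmatrix}\bs Y&\I\\ \I&\bs X\end{pmatrix},\\
H:=\begin{pmatrix}C_p&C_p\bs X\\ 0&\bs N\end{pmatrix},\qquad
H_y:=\begin{pmatrix}C_p&C_p\bs X\end{pmatrix}.
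\end{gather*}
Once these blocks are expanded, (\ref{eq:lmi1}) and (\ref{eq:lmi2}) below are, entry for entry, the LMIs (9) and (10) of \cite{Codesign}.

\vspace{0.2cm}
\begin{thm}\label{thm:main}
Suppose that the decision variables satisfy
\begin{align}
\Lambda_1&:=\begin{pmatrix}
A+A^\top&\star&\star&\star\\
B^\top&-\bs\mu\I&\star&\star\\
A&0&-Q&\star\\
H_y&0&0&-\bs\varepsilon\I
\end{pmatrix}<0,\label{eq:lmi1}\\
\Lambda_2&:=\begin{pmatrix}-\I&\star\\ -H^\top&-Q\end{pmatrix}<0.\label{eq:lmi2}
\end{align}
Let $U,V\in\R^{n_p\times n_p}$ be any invertible matrices\footnote{Such matrices exist. By (\ref{eq:lmi2}), $Q>0$. Since $Q$ maps $(a,-\bs Ya)$ to $(0,(\I-\bs X\bs Y)a)$, the matrix $\I-\bs X\bs Y$ is invertible.} with $UV^\top=\I-\bs X\bs Y$. Set $\gamma=\sqrt{\bs\mu}$, $\varepsilon_1=\bs\varepsilon^{-1}$ and
\begin{equation}\label{eq:controller}
\begin{aligned}
A_c&=V^{-1}(\bs M-\bs YA_p\bs X-\bs YB_p\bs N-\bs ZC_p\bs X)U^{-\top},\\
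B_c&=V^{-1}\bs Z,\qquad C_c=\bs NU^{-\top}.
\end{aligned}
\end{equation}
Then $L<\gamma$. Moreover, for each $T\in(0,\mathcal T(\gamma,L))$ there exist $c,\lambda>0$ such that every solution $\phi=(\phi_x,\phi_e,\phi_\tau)$ to (\ref{eq:model}), (\ref{eq:sets}) satisfies, for all $(t,j)\in\dom\phi$,
\begin{equation}\label{eq:bound}
|\phi_x(t,j)|\le c\exp(-\lambda(t+j))\,|(\phi_x(0,0),\phi_e(0,0))|,
\end{equation}
and every maximal solution is complete. \hfill$\Box$
\end{thm}
\vspace{0.2cm}

This contains Theorem~1 of \cite{Codesign}, whose $\mathcal{KL}$ function can be taken as $\chi(s,\sigma)=cs\exp(-\lambda\sigma)$.

The proof uses linear coordinates $\xi$ for $x$ in which the flow reads $Q\dot\xi=A\xi+Be$, $\dot e=-H\dot\xi$. Adding the quadratic forms of $\Lambda_1$ and $\Lambda_2$ gives, for some $\delta>0$ and all $\xi$, $e$ and $w\in\R^{n_e}$,
\begin{equation}\label{eq:key}
\begin{aligned}
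2\xi^\top Q\dot\xi+2w^\top\dot e\le{}&|w|^2+2w^\top\mathcal B_2e+\gamma^2|e|^2\\
&-\varepsilon_1|y|^2-\delta|(\xi,e)|^2.
\end{aligned}
\end{equation}
Where $\dot\xi=0$, the left-hand side vanishes and $w=-\mathcal B_2e$ yields $L<\gamma$. For $w=pe$ with a scalar $p$, the left-hand side is the derivative of $\xi^\top Q\xi+p|e|^2$. It remains to let $p$ decrease with the clock so as to cancel the first three terms on the right until $\tau=T$. After that time, $p=0$ and the triggering condition takes over.

This argument dispenses with three parts of the existing proof.
\begin{itemize}
\item \textit{The return to the original coordinates.} In \cite{Codesign}, $\bs X$ and $\bs Y$ are completed to a closed-loop Lyapunov matrix and its inverse. Two congruence transformations and two Schur complements then produce an inequality involving $\mathcal A_2^\top\mathcal A_2$, the term identified there as the main difficulty. Here the Lyapunov matrix is the block $Q$ of the LMIs, and that term is never formed.
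\item \textit{The limiting argument for the weight.} In \cite{Emulation}, the weight is selected from a two-parameter family of Riccati solutions. This requires knowing that their transit times tend to (\ref{eq:masp}), for which \cite{Nesic} is invoked. Here $L<\gamma$ provides one explicit weight, which vanishes exactly at $T$, and there is no parameter to tune.
\item \textit{The general nonlinear tools.} The proof in \cite{Emulation} uses the Clarke derivative of a maximum, nonlinear comparison functions, and tangent cones together with \cite[Proposition~6.10]{Teel}. Here a linear differential inequality and a direct continuation argument suffice.
\end{itemize}
These savings rely on linearity, and we do not reprove the nonlinear results of \cite{Emulation}.

\section{Illustrative example}\label{sec:example}
The first design in \cite[Section~VI]{Codesign} lists $\mu=18433$ and $L=4.0586$. Hence $\gamma\approx135.77>L$, in agreement with Theorem~\ref{thm:main}, and $\mathcal T(\gamma,L)\approx0.01135$. For $T=0.011$, the Lyapunov function constructed in the Appendix is $\xi^\top Q\xi+p(\tau)|e|^2$ with
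\begin{equation*}
p(\tau)\approx135.71\cot(135.71\,\tau+0.0481)-4.06
\end{equation*}
for $\tau\le T$, and $p(\tau)=0$ afterwards. It is thus read directly from the output of the LMI solver.

\section{Conclusion}\label{sec:conclusion}
The co-design theorem of \cite{Codesign} has been derived from a single inequality, the sum of the quadratic forms of its two LMIs. Whenever these LMIs hold, the MASP is given by the first case of (\ref{eq:masp}), and each positive dwell-time below it admits an explicit Lyapunov function that certifies exponential decay of the plant and controller states.

\section*{Appendix}
\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
The diagonal blocks of (\ref{eq:lmi1}) give $Q>0$ and $A+A^\top<0$, so $Q$ and $A$ are invertible. Fix $\delta>0$ such that $\Lambda_1\le-\delta\I$. In Steps 1--3, dotted symbols denote values of the flow map in (\ref{eq:model}), which is defined for all $(x,e)$.

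\vspace{0.15cm}
\noindent\textit{Step 1: coordinates.}
Define $\xi=(\xi_1,\xi_2)$ by the invertible change of variables
\begin{equation*}
x_p=\xi_1+X\xi_2,\qquad x_c=U^\top\xi_2.
\end{equation*}
Then $y=H_y\xi$ and $(y,u)=H\xi$. Since $VU^\top=\I-YX$, we also have $Q\xi=(Yx_p+Vx_c,\,x_p)$. By (\ref{eq:controller}),
\begin{align*}
\dot x_p&=A_p\xi_1+(A_pX+B_pN)\xi_2+B_pe_u,\\
V\dot x_c&=ZC_p\xi_1+(M-YA_pX-YB_pN)\xi_2+Ze_y.
\end{align*}
Adding $Y$ times the first line to the second, and recalling that $\dot e=-(\dot y,\dot u)$, we find
\begin{equation}\label{eq:flow}
Q\dot\xi=A\xi+Be,\qquad \dot e=-H\dot\xi.
\end{equation}

\vspace{0.15cm}
\noindent\textit{Step 2: the sum of the LMIs.}
Let $v:=Q^{-1}A\xi$. The coefficient of $e$ in $\dot e$ is $\mathcal B_2$, so (\ref{eq:flow}) gives $-Hv=\dot e-\mathcal B_2e$. For any $w\in\R^{n_e}$, put $z_1:=(\xi,e,v,\varepsilon_1y)$ and $z_2:=(w,v)$. Using $A\xi=Qv$, $\mu=\gamma^2$ and $\varepsilon\varepsilon_1=1$, we obtain
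\begin{align*}
z_1^\top\Lambda_1z_1&=2\xi^\top Q\dot\xi-\gamma^2|e|^2+\varepsilon_1|y|^2+v^\top Qv,\\
z_2^\top\Lambda_2z_2&=2w^\top(\dot e-\mathcal B_2e)-|w|^2-v^\top Qv.
\end{align*}
The first quantity is at most $-\delta|(\xi,e)|^2$ and the second is at most $0$. Adding them proves (\ref{eq:key}).

\vspace{0.15cm}
\noindent\textit{Step 3: the weight.}
Given any $e$, take $\xi=-A^{-1}Be$, so that $\dot\xi=0$ and $\dot e=0$. With $w=-\mathcal B_2e$, (\ref{eq:key}) yields $|\mathcal B_2e|^2\le(\gamma^2-\delta)|e|^2$. Hence $L<\gamma$.

Let $\omega:=\sqrt{\gamma^2-L^2}$ and $\mathcal T:=\mathcal T(\gamma,L)$. The first case of (\ref{eq:masp}) says that $\omega\mathcal T\in(0,\pi/2]$ and $\omega\cot(\omega\mathcal T)=L$, also when $L=0$. Define
\begin{equation*}
p(\tau):=
\begin{cases}
\omega\cot\big(\omega(\tau+\mathcal T-T)\big)-L&0\le\tau\le T\\
0&\tau>T.
\end{cases}
\end{equation*}
As $T<\mathcal T$, the argument of the cotangent stays in a compact subset of $(0,\pi/2]$, and $p(T)=0$. Thus $p$ is Lipschitz, nonincreasing and nonnegative. For $\tau<T$,
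\begin{equation}\label{eq:weight}
p'=-\omega^2-(p+L)^2=-(p^2+2Lp+\gamma^2).
\end{equation}

\vspace{0.15cm}
\noindent\textit{Step 4: decay.}
Let $R:=\xi^\top Q\xi+p(\tau)|e|^2$ and $k:=\max\{|Q|,p(0)\}$, so that
\begin{equation}\label{eq:sandwich}
\xi^\top Q\xi\le R\le k|(\xi,e)|^2.
\end{equation}
On each flow interval of a solution $\phi$, the function $R$ is locally absolutely continuous and $\tau=T$ at most once. By (\ref{eq:key}) with $w=p(\tau)e$, almost everywhere on that interval,
\begin{equation*}
\dot R\le\big[(p'+p^2+2Lp+\gamma^2)|e|^2-\varepsilon_1|y|^2\big]-\delta|(\xi,e)|^2.
\end{equation*}
For $\tau<T$, the square bracket equals $-\varepsilon_1|y|^2$ by (\ref{eq:weight}). For $\tau>T$, it equals $\gamma^2|e|^2-\varepsilon_1|y|^2$, which is nonpositive by the definition of $C$. Therefore $\dot R\le-(\delta/k)R$. A jump replaces $R$ by $\xi^\top Q\xi\le R$. Consequently, for all $(t,j)\in\dom\phi$,
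\begin{equation*}
R(\phi(t,j))\le\exp(-\delta t/k)\,R(\phi(0,0)).
\end{equation*}
Since $\tau\ge T$ on $D$, consecutive jumps are at least $T$ apart. Hence $j\le1+t/T$, that is, $t\ge\frac{T}{1+T}(t+j-1)$. Together with (\ref{eq:sandwich}), $Q>0$ and the invertibility of the linear map $x\mapsto\xi$, this proves (\ref{eq:bound}) with $\lambda=\frac{\delta T}{2k(1+T)}$ and a constant $c$ independent of $\phi$.

\vspace{0.15cm}
\noindent\textit{Step 5: completeness.}
Suppose that a maximal solution has a bounded domain. On its last interval it solves an affine differential equation, so it has a limit at the right endpoint, and by maximality this endpoint belongs to the domain. The final state lies in $C$, because $C$ is closed and contains both $D$ and all states with $\tau=0$. If this state is in $D$, the solution can be extended by a jump. Otherwise, (\ref{eq:sets}) shows that $\tau<T$ or $\gamma^2|e|^2<\varepsilon_1|y|^2$. Either strict inequality persists for a short time along the flow, so the solution can be extended by flowing in $C$. Both cases contradict maximality. \hfill$\Box$

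\end{document}
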